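# Data-Independent Fourier Features Need $n\log n$ Frequencies

Claude

*Autonomous unpublished manuscript*

## Abstract

Random Fourier features reduce the cost of kernel methods. Feng et al. use them to accelerate transfer component analysis (TCA), with a guarantee at $N=O(n\log n)$ features for $n$ data points. The logarithm comes from concentration of independent samples, so one could hope to remove it with orthogonal, quasi-Monte Carlo or quadrature frequencies. We prove that this is impossible. In dimension $p\ge\log^4n$, every data-independent choice of frequencies and nonnegative weights needs $\Omega(\varepsilon^{-2}n\log n)$ frequencies to approximate Gaussian kernel matrices within a fixed small relative spectral error $\varepsilon$. Every unbiased choice, however its frequencies are coupled, needs $(2/3-o(1))\,\varepsilon^{-2}n\log n$, while independent sampling succeeds with $(1+\varepsilon/3+o(1))\,\varepsilon^{-2}n\log n$. Thus no coupling saves more than about a third of the features in the worst case. The obstruction also applies to TCA: with $o(n\log n)$ unbiased features of any design, the computed transfer component can be asymptotically orthogonal to the true one, despite a well-conditioned kernel matrix and a constant eigen-gap.

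## 1 Introduction

Many methods for learning representations reduce to an eigenvalue problem for an $n\times n$ kernel matrix $\mathbf K$. Kernel PCA and transfer component analysis (TCA) [14] are two examples. Fourier features [15] replace $\mathbf K$ by the Gram matrix $\hat{\mathbf K}$ of an explicit map built from $N$ frequencies. The frequencies are chosen before the data are seen, so different sites can share one map without exchanging data [8].

Feng et al. [7] show that $N=O(n\log n)$ independent Gaussian frequencies reproduce the features of a regularized form of TCA, provided $\mathbf K$ is well conditioned and there is an eigen-gap. A rank argument shows only that approximating such a matrix needs $N=\Omega(n)$. Moreover, $O(n)$ frequencies do suffice if they may depend on the data (Remark 1).

This leaves open whether the logarithm is a defect of independent sampling. Many constructions spread the frequencies more evenly than independent sampling does [4, 5, 9, 16, 22]. We give a lower bound that covers all data-independent choices at once, and that nearly matches independent sampling in the leading constant.

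We prove the following, for fixed $\varepsilon\in(0,1)$ and $p\ge\log^4 n$.

1. Every data-independent design with relative spectral error $\varepsilon$ needs $N\ge\big((1-\varepsilon)^2/6-o(1)\big)\varepsilon^{-2}n\log n$. Every unbiased design needs $N\ge(2/3-o(1))\,\varepsilon^{-2}n\log n$ (Theorem 2). Independent sampling attains the constant $1+\varepsilon/3$ (Theorem 1).
2. With eigen-gap $\Delta$, every unbiased design needs $(2/3-o(1))\,\Delta^{-2}n\log n$ frequencies to recover the leading transfer component with vanishing error (Theorem 3).
3. Both bounds come from a conflict between two datasets. To approximate the kernel on a Gaussian cloud, the frequencies must be nearly orthogonal (Section 3). On an arithmetic progression, nearly orthogonal frequencies have phases that cluster as much as independent ones, which creates a spurious eigenvalue (Section 4).

**Notations.** The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $L=\log n$. For nonzero vectors, $\rho(\boldsymbol\omega,\boldsymbol\omega')=|\boldsymbol\omega^{\mathsf T}\boldsymbol\omega'|/(\|\boldsymbol\omega\|\|\boldsymbol\omega'\|)$. We identify $\mathbb T=\mathbb R/2\pi\mathbb Z$ with $(-\pi,\pi]$ and give it total measure one. Limits are taken as $n\to\infty$ with all named constants fixed. The symbols $O_P$ and $o_P$ denote bounds in probability.

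## 2 Related works and preliminaries

**Fourier features and their variants.** Alternatives to independent sampling include Fastfood [9, 13], quasi-Monte Carlo points [4], orthogonal features [22], Gaussian quadrature [5] and optimized couplings [16]. Their analyses mainly concern individual kernel entries. Tensor sketches [1] are not Fourier maps and fall outside our bounds.

**Spectral bounds.** The upper bound of order $\varepsilon^{-2}(n/\|\mathbf K\|)\log n$ for independent sampling goes back to [11] and [20, Section 6.5], and is the one used in [7, 8]. The closest lower bound we know is that of Avron et al. [3]. They show that independent Gaussian frequencies need $\Omega(n/\lambda)$ samples to approximate $\mathbf K+\lambda\mathbf I$ spectrally. That result concerns one design and has no logarithm.

**Random trigonometric sums.** With independent coefficients, a factor $\sqrt{\log n}$ is classical for suprema of trigonometric polynomials [18] and norms of Toeplitz matrices [19]. The difficulty here is that no independence is available. The principle that few linear relations lead to Poisson-like phases is known for pair correlations [2], but we need it for about $\log n$ phases at once. Our proof uses the standard truncated second moment method, Welch's bound [21], and the split into compressible and incompressible vectors of [17].

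### 2.1 Transfer component analysis

By scaling, we use the kernel $k(\mathbf x)=e^{-\|\mathbf x\|^2/2}$, so that $[\mathbf K]_{ij}=k(\mathbf x_i-\mathbf x_j)$. Let $\mathbf H=\mathbf I-\mathbf 1\mathbf 1^{\mathsf T}/n$. Let $\mathbf y$ have entries $1/n_S$ on the $n_S$ source points and $-1/n_T$ on the $n_T$ target points. For a penalty $\gamma>0$, the centered features of regularized TCA are the leading eigenvectors of

$$\mathbf A=\mathbf H\Big(\mathbf K-\frac{\mathbf K\mathbf y\mathbf y^{\mathsf T}\mathbf K}{\gamma+\mathbf y^{\mathsf T}\mathbf K\mathbf y}\Big)\mathbf H. \tag{1}$$

The random feature version, RF-TCA, uses the matrix $\hat{\mathbf A}$ obtained by replacing $\mathbf K$ with $\hat{\mathbf K}$ [7, Sections 4 and 5].

### 2.2 Fourier feature designs

A *rule* consists of frequencies $\boldsymbol\omega_1,\dots,\boldsymbol\omega_N\in\mathbb R^p$ and weights $w_a\ge0$. Its features are $\sqrt{w_a}\cos(\boldsymbol\omega_a^{\mathsf T}\mathbf x)$ and $\sqrt{w_a}\sin(\boldsymbol\omega_a^{\mathsf T}\mathbf x)$. We identify the rule with the symmetric measure $\mu=\frac12\sum_aw_a(\delta_{\boldsymbol\omega_a}+\delta_{-\boldsymbol\omega_a})$, which has at most $2N$ atoms. Writing $\hat k(\mathbf x)=\int e^{\mathrm i\boldsymbol\omega^{\mathsf T}\mathbf x}d\mu$, we have

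$$[\hat{\mathbf K}]_{ij}=\hat k(\mathbf x_i-\mathbf x_j),\qquad \mathbf z^*\hat{\mathbf K}\mathbf z=\int\Big|\sum_j\bar z_je^{\mathrm i\boldsymbol\omega^{\mathsf T}\mathbf x_j}\Big|^2d\mu. \tag{2}$$

A *design* is a random rule. Its law is arbitrary and may depend on $n$, $p$ and $\varepsilon$, but not on the data. It is *unbiased* if $\mu$ has total mass one and $\mathbb E\mu=\mathcal N(\mathbf 0,\mathbf I_p)$. This includes every equally weighted coupling of standard Gaussian frequencies. The goal is

$$\|\hat{\mathbf K}-\mathbf K\|\le\varepsilon\|\mathbf K\|. \tag{3}$$

For comparison, we record the known upper bound with an explicit constant. The proof is in Section B.1.

**Theorem 1 (Independent sampling).** *Fix $\varepsilon\in(0,1)$ and $\alpha>(1+\varepsilon/3)/\varepsilon^2$. Use $N\ge\alpha D\log D$ independent Gaussian frequencies with weights $1/N$. Then (3) holds with probability tending to one as $D\to\infty$, uniformly over $p$ and over datasets with $n/\|\mathbf K\|\le D$.*

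Since $\|\mathbf K\|\ge1$, one may always take $D=n$.

## 3 A few facts about nearly orthogonal frequencies

Define the shell
$$\mathcal S_R=\big\{\boldsymbol\omega:\ \big|\|\boldsymbol\omega\|^2/p-1\big|\le R/L\big\}.$$
If $p\ge L^4$, Chebyshev's inequality shows that $\mathcal S_1$ has Gaussian measure $1-o(1)$. Hence $\mu(\mathcal S_1)=1-o_P(1)$ for unbiased designs.

**Lemma 1 (A cloud forces near-orthogonality).** *Let $T\ge1$, $0<\delta<1$ and $0<R<L$. Draw $n'\ge\delta n$ independent points from $\mathcal N(\mathbf 0,(L/p)\mathbf I_p)$. For every rule $\mu$, either $\|\hat{\mathbf K}\|>T$ with probability at least $1-\delta$, or*

$$\iint_{\mathcal S_R\times\mathcal S_R}e^{L\rho}\,d\mu\,d\mu\le Q_1\equiv 8e^{2R}T^2/\delta^2. \tag{4}$$

*Proof.* The diagonal entries of $\hat{\mathbf K}$ equal the mass of $\mu$, so we may assume this mass is at most $T$. The matrix $\hat{\mathbf K}$ is the Gram matrix in $L^2(\mu)$ of the functions $e^{\mathrm i\boldsymbol\omega^{\mathsf T}\mathbf x_j}$. Pairing them with the constant function gives $\sum_j\hat k(\mathbf x_j)^2\le T\|\hat{\mathbf K}\|$.

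The summands are independent, lie in $[0,T^2]$, and have mean
$$\mathcal E=\iint e^{-L\|\boldsymbol\omega-\boldsymbol\omega'\|^2/(2p)}d\mu\,d\mu .$$
If $n'\mathcal E\ge4T^2/\delta$, Chebyshev's inequality shows that the sum exceeds $n'\mathcal E/2>T^2$ with probability at least $1-\delta$. This is the first alternative.

Otherwise $\mathcal E<4T^2/(\delta^2n)$. For frequencies in $\mathcal S_R$ with unit directions $\mathbf u,\mathbf u'$,
$$L\|\boldsymbol\omega-\boldsymbol\omega'\|^2/(2p)\le L(1-\mathbf u^{\mathsf T}\mathbf u')+2R.$$
So the integral of $e^{L\mathbf u^{\mathsf T}\mathbf u'}$ over $\mathcal S_R\times\mathcal S_R$ is at most $ne^{2R}\mathcal E$. The symmetry of $\mu$ gives (4). □

After discarding a small amount of weight, (4) will give the following condition.

**Assumption 1 (Spread frequencies).** *The vectors $\boldsymbol\omega_1,\dots,\boldsymbol\omega_M$ are distinct and nonzero. With $\rho_{ab}=\rho(\boldsymbol\omega_a,\boldsymbol\omega_b)$ and a constant $Q\ge1$, they satisfy $\sum_{b=1}^M e^{L\rho_{ab}}\le QM$ for every $a$.*

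The rest of this section works under Assumption 1. Fix constants $C_0,\eta,\kappa$ with

$$C_0\ge1,\qquad 0<\eta\le\frac1{40C_0},\qquad 0<\kappa<1,\qquad \kappa\log\frac{eC_0Q}{\kappa}\le\eta. \tag{5}$$

A *random list* is a sequence of independent uniform indices in $\{1,\dots,M\}$, of fixed length at most $C_0L$. An *$s$-star* in a list consists of one entry $b$, the center, and at most $\kappa L$ entries $a$ at other positions, the leaves, with $\sum_a\rho_{ab}\ge s$.

For a fixed index $b$, Markov's inequality and a union bound give

$$\Pr\Big(\text{some set of at most $\kappa L$ entries of a random list has }\sum_a\rho_{ab}\ge s\Big)\le\Big(\frac{eC_0Q}{\kappa}\Big)^{\kappa L}n^{-s}\le n^{\eta-s}. \tag{6}$$

In particular, a random list contains an $s$-star with probability at most $C_0L\,n^{\eta-s}$.

We call a list linearly or affinely dependent when its frequencies are. The next two lemmas hold for large $n$ and are proved in Sections B.2 and B.3.

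**Lemma 2 (Linear dependence needs a star).** *A random list is linearly dependent and has no $(1-\eta)$-star with probability at most $e^{-c_1L\log L}$, for a constant $c_1>0$.*

**Lemma 3 (Affine dependence is rare).** *A random list has distinct entries and is affinely dependent with probability at most $n^{-1-\eta/4}$.*

Assumption 1 implies $M\ge n/Q$, so a random list has distinct entries with probability at least $1/2$. These bounds therefore hold, with an extra factor $2$, for uniformly random subsets of the same size.

## 4 Spread frequencies on an arithmetic progression

Consider the points $\mathbf x_j=j\mathbf v$ for $1\le j\le n$, and the unit vector $\mathbf z_t=n^{-1/2}(e^{\mathrm ijt})_{j\le n}$. By (2),

$$\mathbf z_t^*\hat{\mathbf K}\mathbf z_t=\int\psi(\boldsymbol\omega^{\mathsf T}\mathbf v-t)\,d\mu,\qquad \psi(s)=\frac1n\Big|\sum_{j=1}^ne^{\mathrm ijs}\Big|^2. \tag{7}$$

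The Fejér kernel $\psi$ satisfies

$$0\le\psi(s)\le\min\Big\{n,\frac{\pi^2}{ns^2}\Big\},\qquad\int_{\mathbb T}\psi=1,\qquad\frac1n\int_{\mathbb T}\psi^2=\frac23+\frac1{3n^2}. \tag{8}$$

Take $\mathbf v\sim\mathcal N(\mathbf 0,h^2\mathbf I)$. The phases $\boldsymbol\omega_a^{\mathsf T}\mathbf v\in\mathbb T$ have joint Fourier coefficients $\exp(-h^2\|\sum_am_a\boldsymbol\omega_a\|^2/2)$, for integers $m_a$. As $h\to\infty$ they converge in law to phases $\theta_a$ whose coefficient is $1$ if $\sum_am_a\boldsymbol\omega_a=\mathbf 0$, and $0$ otherwise. This has two consequences.

- **(P1)** On a linearly independent set of frequencies, the $\theta_a$ are independent and uniform.
- **(P2)** If $t$ is uniform and independent of $\boldsymbol\theta$, then on an affinely independent set the $\theta_a-t$ are independent and uniform.

The $M$ phases may still be determined by only polylogarithmically many of them. The next result shows that they nevertheless overload some short arc.

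**Proposition 1 (An overloaded arc).** *Fix positive constants $\ell,\bar w,\zeta$, and fix $0<f<\sqrt{4/(3\ell)}$. Suppose Assumption 1 holds with $M=\lfloor\ell nL\rfloor$. Let $0\le w_a\le\bar w/n$ and $W=\sum_aw_a$. With probability at least*
$$1-8\bar w(1+f)W/\zeta^2-o(1),$$
*there is $t\in\mathbb T$ such that*

$$|t|>n^{-1/2}\qquad\text{and}\qquad\sum_aw_a\psi(\theta_a-t)>(1+f)W-\zeta. \tag{9}$$

*The term $o(1)$ is uniform over the frequencies and weights.*

*Proof.* We plant extra phases near a random location $t$. We then show by a second moment argument that such a location exists without planting.

**Step 1: the planted model.** For a constant $B$, put $m_B=n^{-1}\int_{|s|\le B/n}\psi^2$. By (8), $m_B\ge2/3-O(B^{-3})$. Since $\ell f^2<4/3$, we can fix $B$ and $0<\beta_0<\beta<1$ such that $m_B\ge1/2$ and $\ell f^2/(2m_B)\le\beta_0$. Define
$$q(s)=\frac{f\,\psi(s)}{m_Bn}\,1_{|s|\le B/n},\qquad\bar q=\int q .$$
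Then

$$q\le2f,\qquad\bar q\le\frac{2f}n,\qquad\int\psi q=f,\qquad\frac M2\int q^2\le\beta_0L. \tag{10}$$

Set $C_0=1+12f\ell$, and choose $\eta,\kappa$ satisfying (5) and $\beta+4\eta<1$.

For a set $I$ of indices, call $b\notin I$ *exceptional* if $I\cup\{b,b'\}$ is affinely dependent for some $b'\notin I\cup\{b\}$. Call $I$ *good* if

- $|I|\le C_0L/3$;
- $I$ has no $2\eta$-star;
- at most $n^{1-\eta/5}$ indices are exceptional.

If $I$ is good, every set $I\cup\{b\}$ is affinely independent, since otherwise all indices outside $I$ would be exceptional.

Let $\mathcal I$ contain each index independently with probability $\bar q/(1+\bar q)$. Then $\mathcal I$ is good with probability $1-o(1)$. Indeed, the first condition follows from (10) and Chebyshev's inequality. Given its size, $\mathcal I$ is a uniform subset, so the second follows from (6). By Lemma 3, the expected number of exceptional indices is at most $2M^2n^{-1-\eta/4}$ for each admissible size, which gives the third.

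Define
$$Z(t)=(1+\bar q)^{-M}\sum_{I\text{ good}}\ \prod_{a\in I}q(\theta_a-t).$$
Let $E_t$ be the event that (9) holds and $Z(t)\le n^\beta$, and put $Y=\int_{\mathbb T}Z(t)1_{E_t}\,dt$. It suffices to bound $\Pr(Y>0)$ from below.

**Step 2: the first moment.** Take $t$ uniform and write $s_a=\theta_a-t$. For good $I$, let $P_I$ be the law of $(\boldsymbol\theta,t)$ reweighted by $\prod_{a\in I}q(s_a)/\bar q$. By (P2) this is a probability measure, and

$$\mathbb EY=\sum_{I\text{ good}}\Pr(\mathcal I=I)\,P_I(E_t). \tag{11}$$

We compare with an ideal model. In that model, given $\mathcal I$, the variables are independent, with density $q/\bar q$ on $\mathcal I$ and uniform off $\mathcal I$. Unconditionally they are independent with density $(1+q)/(1+\bar q)$.

If $\mathcal I$ is good, draw $(s_a)$ from $P_{\mathcal I}$. Obtain $(s_a')$ by replacing each exceptional coordinate with a fresh uniform variable. If $\mathcal I$ is not good, draw $(s'_a)$ from the ideal model given $\mathcal I$. By (P2), each pair $(s'_a,s'_b)$ has its ideal conditional law given $\mathcal I$. Hence the $s_a'$ are pairwise independent with density $(1+q)/(1+\bar q)$.

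The replacement changes little. Each exceptional $s_a$ is uniform, so for functions $h_a\ge0$ with $\int h_a=O(1/n)$,

$$\mathbb E\Big[1_{\mathcal I\text{ good}}\sum_a|h_a(s_a)-h_a(s'_a)|\Big]=O(n^{-\eta/5}). \tag{12}$$

First take $h_a=\log(1+q)$. We have $\log Z(t)\le\sum_ah_a(s_a)-M\log(1+\bar q)$. With $s'_a$ in place of $s_a$, the right side has variance $O(L)$ and mean at most
$$M\Big(\int(1+q)\log(1+q)-\log(1+\bar q)\Big)\le\frac M2\Big(\int q^2+\bar q^2\Big)\le\beta_0L+o(1).$$
So $Z(t)\le n^\beta$ with probability $1-o(1)$ in the planted model.

Next take $h_a=w_a\psi$. The sum $\sum_ah_a(s_a')$ has mean $(1+f)W/(1+\bar q)=(1+f)W-o(1)$. Its variance is at most $\bar w(1+f)W$, because $h_a\le\bar w$. Chebyshev's inequality with (11) and (12) gives

$$\mathbb EY\ge1-4\bar w(1+f)W/\zeta^2-o(1). \tag{13}$$

**Step 3: the second moment.** We have $\mathbb EY^2=\mathbb E[Z(t)Z(t')1_{E_t}1_{E_{t'}}]$ for independent uniform $t,t'$. Expand the product over pairs $(I,I')$ of good sets, and consider the list obtained by concatenating $I$ and $I'$.

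*(a) The list is linearly independent.* By (P1), the term contributes at most $\Pr(\mathcal I=I)\Pr(\mathcal I=I')$. These terms sum to at most $1$.

*(b) The list has a $(1-\eta)$-star.* By symmetry it suffices to treat the case where the center $b$ lies in $I'$. The leaves in $I'$ contribute less than $2\eta$. So $b$ belongs to
$$\Gamma(I)=\Big\{b:\ \sum_{a\in J}\rho_{ab}\ge1-3\eta\ \text{ for some }J\subset I\text{ with }|J|\le\kappa L\Big\}.$$
The term vanishes unless $t'$ is within $B/n$ of $\theta_b$. For fixed $I$ and $\boldsymbol\theta$, this confines $t'$ to a set of measure at most $B|\Gamma(I)|/n$. On $E_{t'}$, the sum over $I'$ is at most $Z(t')\le n^\beta$. By (6), the total contribution is at most
$$Bn^{\beta-1}\,\mathbb E\big[|\Gamma(\mathcal I)|\,1_{\mathcal I\text{ good}}\big]\le2BM\,n^{\beta-2+4\eta}=o(1).$$

*(c) The list is linearly dependent and has no $(1-\eta)$-star.* Its entries are distinct, since a repeated entry forms a $1$-star. It contains a minimal linearly dependent set $J$, which also has no $(1-\eta)$-star. The term vanishes unless every phase of $J$ is within $B/n$ of $t$ or $t'$.

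Any $|J|-1$ of these phases are independent and uniform by (P1), so this has probability at most $(B/n)^{|J|-1}$. By Lemma 2, there are at most $e^{-c_1L\log L}M^j/j!$ such sets of each size $j\le C_0L$. Since $Z(t)Z(t')\le n^{2\beta}$ on $E_t\cap E_{t'}$, the total contribution is at most
$$n^{2\beta}\cdot\frac nB\,e^{BM/n}\,e^{-c_1L\log L}=o(1).$$

Thus $\mathbb EY^2\le1+o(1)$. The result follows from (13) and $\Pr(Y>0)\ge(\mathbb EY)^2/\mathbb EY^2$. □

## 5 Lower bounds for all Fourier feature designs

We now place the cloud and the progression in one dataset. Its kernel matrix is almost the identity.

**Proposition 2 (A hard dataset).** *Fix $\alpha,R,\delta>0$ and $T\ge1$. Let $n$ be large and $p\ge\log^4n$. For every design with $N\le\alpha n\log n$, there is a dataset of $n$ points with $\|\mathbf K-\mathbf I\|\le\delta$ on which, with probability at least $1-\delta$, one of the following holds:*

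1. *$\|\hat{\mathbf K}\|>T$;*
2. *$\iint_{\mathcal S_R\times\mathcal S_R}\rho^2\,d\mu\,d\mu\le\delta$, and some unit vector $\mathbf z\in\mathbb C^n$ with $|\mathbf 1^{\mathsf T}\mathbf z|\le\pi$ satisfies*

$$\mathbf z^*\hat{\mathbf K}\mathbf z\ge\mu(\mathcal S_R)\Big(1+\sqrt{\tfrac{2}{3\alpha}}\Big)-\delta. \tag{14}$$

*Proof.* Let $\delta_1>0$ be a small constant and $n_1=n-\lceil\delta_1n\rceil$. We apply Sections 3 and 4 with $n_1$ in place of $n$, so $L=\log n_1$ in this proof. This only enlarges the shell.

The dataset consists of $n-n_1$ independent points from $\mathcal N(\mathbf 0,(L/p)\mathbf I)$, together with the points $j\mathbf v$ for $1\le j\le n_1$, where $\mathbf v\sim\mathcal N(\mathbf 0,h^2\mathbf I)$. By Lemma 4 in Section A, $\|\mathbf K-\mathbf I\|\le2\delta_1$ with probability $1-o(1)$ once $h$ is large.

Fix a rule $\mu$. We bound from below, as $h\to\infty$, the probability over the dataset that the conclusion holds. Alternative 1 holds if $\mu$ has mass above $T$, or an atom of weight above $T/n_1$. If (4) fails with $\delta_1$ in place of $\delta$, alternative 1 holds with probability at least $1-\delta_1$. Assume none of these occurs. Then the integral of $\rho^2$ is at most $2Q_1/L^2\le\delta$.

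Put $\ell=2\alpha/(1-2\delta_1)$ and $M=\lfloor\ell n_1L\rfloor\ge2N$. From the atoms in $\mathcal S_R$, discard those with $\int_{\mathcal S_R}e^{L\rho(\boldsymbol\omega,\cdot)}d\mu>Q_1/\delta_1$, and those of weight below $\delta_1/M$. Each step loses weight at most $\delta_1$. Call a remaining atom *heavy* if its weight exceeds $\delta_1^3/n_1$, and *light* otherwise.

In both cases below, we pad a set of atoms to the required size by adding orthonormal vectors in new coordinates, with weight zero. Discarding atoms and lowering weights can only decrease (7).

*The heavy atoms have total weight at most $\delta_1$.* The light atoms have total weight $W\ge\mu(\mathcal S_R)-3\delta_1$. Padded to size $M$, they satisfy Assumption 1 with $Q=2+Q_1/\delta_1^2$. Apply Proposition 1 with
$$f=(1-2\delta_1)\sqrt{2/(3\alpha)},\qquad\bar w=\delta_1^3,\qquad\zeta=\delta_1 .$$
With probability $1-O(\delta_1)-o(1)$, some $\mathbf z_t$, extended by zeros, satisfies (14) with error $O(\delta_1)$. The implied constants depend only on $\alpha$ and $T$. Also $|\mathbf 1^{\mathsf T}\mathbf z_t|=\sqrt{\psi(t)}\le\pi$ by (8) and (9).

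*The heavy atoms have total weight above $\delta_1$.* Scale their weights down to total $\delta_1$. There are $O(n_1)$ heavy atoms, and $\sum_{b\text{ heavy}}e^{L\rho_{ab}}\le n_1Q_1/\delta_1^4$ for each of them. Put $f'=32T/\delta_1^2$ and $\ell'=1/f'^2$. Padded to size $\lfloor\ell'n_1L\rfloor$, they satisfy Assumption 1 with $Q=2$. Apply Proposition 1 with $f'$, $\bar w=T$ and $\zeta=(1+f')\delta_1/2$. It gives $\|\hat{\mathbf K}\|>\zeta>T$ with probability at least $1-\delta_1-o(1)$.

The existence of $t$ satisfying (9) is an open condition on the phases. These probabilities are therefore lower bounds for the limit inferior as $h\to\infty$. Average over the design and apply Fatou's lemma to choose a finite $h$. For small $\delta_1$, some realization of the dataset then has the stated properties. □

**Theorem 2 (Lower bound for kernel approximation).** *Fix $\varepsilon\in(0,1)$ and let $p\ge\log^4n$. Suppose a design with $N$ frequencies satisfies (3) with probability at least $3/4$ on each dataset of $n$ points in $\mathbb R^p$. Then*
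$$N\ge\Big(\frac{(1-\varepsilon)^2}6-o(1)\Big)\frac{n\log n}{\varepsilon^2}.$$
*If the design is unbiased, then*
$$N\ge\Big(\frac23-o(1)\Big)\frac{n\log n}{\varepsilon^2}.$$
*The second bound holds even if (3) is required only when $\|\mathbf K-\mathbf I\|\le1/2$, and only with some fixed positive probability.*

*Proof.* Suppose $N\le\alpha n\log n$ along a subsequence. Fix a small $\delta<1/8$, and take the dataset of Proposition 2 with $R=\delta^{-2}$ and $T=3$. On this dataset, (3) implies $\|\hat{\mathbf K}\|\le(1+\varepsilon)(1+\delta)<3$. So outside an event of probability $\delta$, (3) implies

$$\mu(\mathcal S_R)\Big(1+\sqrt{\tfrac2{3\alpha}}\Big)\le(1+\varepsilon)(1+\delta)+\delta. \tag{15}$$

For an unbiased design, $\mu(\mathcal S_R)=1-o_P(1)$. Letting $\delta\to0$ gives $\alpha\ge2/(3\varepsilon^2)$.

For a general design, two further datasets show that the shell carries enough weight. For $\tau\in\{\delta L,L/2\}$, draw $n$ points from $\mathcal N(\mathbf 0,(\tau/p)\mathbf I)$. By Lemma 4, both $\|\mathbf K\|$ and $\mathbf 1^{\mathsf T}\mathbf K\mathbf 1/n$ equal $(1+o(1))ne^{-\tau}$ with probability $1-o(1)$.

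Let $\phi_j(\boldsymbol\omega)=e^{\mathrm i\boldsymbol\omega^{\mathsf T}\mathbf x_j}$ and $V(\boldsymbol\omega)=L(1-\|\boldsymbol\omega\|^2/p)$. Given $\mu$, with norms taken in $L^2(\mu)$,
$$\mathbf 1^{\mathsf T}\hat{\mathbf K}\mathbf 1=\Big\|\sum_j\phi_j\Big\|^2,\qquad\|\mathbb E\phi_1\|^2=e^{-\tau}\int e^{\tau V/L}d\mu,\qquad\mathbb E\Big\|\sum_j(\phi_j-\mathbb E\phi_j)\Big\|^2\le n\,\mu(\mathbb R^p).$$
Note that $\sqrt n=o(ne^{-\tau/2})$.

With probability at least $1/4$, (3) holds on all three datasets. Therefore, with probability at least $1/4-\delta-o(1)>0$, we have (15) together with
$$\mu(\mathbb R^p)\le3,\qquad\int e^{\delta V}d\mu\ge1-\varepsilon-o(1),\qquad\int e^{V/2}d\mu\le3.$$
Splitting the middle integral at $V=-\delta^{-2}$ and $V=\delta^{-1/2}$ gives
$$1-\varepsilon-o(1)\le e^{\sqrt\delta}\mu(\mathcal S_R)+3e^{-1/\delta}+3e^{-(1/2-\delta)/\sqrt\delta}.$$
Insert this in (15) and let $\delta\to0$. We obtain $(1-\varepsilon)(1+\sqrt{2/(3\alpha)})\le1+\varepsilon$, that is, $\alpha\ge(1-\varepsilon)^2/(6\varepsilon^2)$. □

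**Remark 1 (On data-dependent frequencies).** By Carathéodory's theorem, $\mathbf K$ is a finite convex combination of the positive semidefinite matrices $[\cos(\boldsymbol\omega^{\mathsf T}(\mathbf x_i-\mathbf x_j))]_{ij}$. Every sum of positive semidefinite $n\times n$ matrices has a reweighted subsum of $O(n/\varepsilon^2)$ terms within a factor $1+\varepsilon$ in the semidefinite order [6]. So the factor $\log n$ is the price of choosing the rule before seeing the data.

**Remark 2 (On the accuracy).** Equation (8) of [7] states a dependence $1/\varepsilon$ on the accuracy. Theorem 2 shows that it must be $1/\varepsilon^2$, as in the later paper [8].

A spectral error need not by itself change the leading eigenvector. The next theorem shows that here it does, under the conditioning and eigen-gap assumptions of [7].

**Theorem 3 (Lower bound for RF-TCA).** *Fix $\alpha,\gamma>0$ and $\Delta\in(0,1)$. Let $n$ be even and $p\ge\log^4n$. For any unbiased designs with $N\le\alpha n\log n$, there are datasets with $n_S=n_T=n/2$ such that:*

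1. *the spectrum of $\mathbf K$ lies in $[1-\Delta-o(1),\,1+\Delta+o(1)]$;*
2. *the two largest eigenvalues of $\mathbf A$ differ by $\Delta+o(1)$;*
3. *the leading unit eigenvectors $\mathbf u$ of $\mathbf A$ and $\hat{\mathbf u}$ of $\hat{\mathbf A}$ satisfy*
$$(\hat{\mathbf u}^{\mathsf T}\mathbf u)^2\le\frac{1+\Delta}{1+\sqrt{2/(3\alpha)}}+o_P(1).$$

Recovery with vanishing error therefore needs $\alpha\ge2/(3\Delta^2)$. Letting $\alpha\to0$ slowly shows that the two components can be asymptotically orthogonal when $N=o(n\log n)$.

*Proof.* Take $n-2$ points from Proposition 2 with $R=1$ and parameter $\alpha+\delta$, letting $\delta\to0$ and $T\to\infty$ slowly. Add two points far from these, with difference $\mathbf d$.

To choose $\mathbf d$, draw it from $\mathcal N(\mathbf 0,2p^{-1}\log(1/\Delta)\mathbf I)$. Then $k(\mathbf d)\to\Delta$ in probability. For $\boldsymbol\omega\in\mathcal S_1$, the variable $\cos(\boldsymbol\omega^{\mathsf T}\mathbf d)$ has mean $\Delta+o(1)$. Two such variables have covariance $O(\rho^2)$, because centered jointly Gaussian $\xi,\xi'$ satisfy
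$$0\le\operatorname{Cov}(\cos\xi,\cos\xi')\le\cosh(\mathbb E\xi\xi')-1.$$
Since $\mu(\mathcal S_1)=1-o_P(1)$, we get $\hat k(\mathbf d)=\Delta+o_P(1)$ on alternative 2. By averaging, fix $\mathbf d$ with both properties.

Index the new points by $1$ and $2$, put $\mathbf e=(\mathbf e_1+\mathbf e_2)/\sqrt2$, and split the data evenly between source and target. Then $\|\mathbf y\|^2=4/n$ and, in spectral norm,
$$\mathbf K=\mathbf I+\Delta(\mathbf e_1\mathbf e_2^{\mathsf T}+\mathbf e_2\mathbf e_1^{\mathsf T})+o(1),\qquad\mathbf A=\mathbf H\mathbf K\mathbf H+o(1).$$
This proves the first two claims and shows that $\mathbf u=\pm\mathbf e+o(1)$.

By unbiasedness, $\mathbf y^{\mathsf T}\hat{\mathbf K}\mathbf y=O_P(1/n)$ and $\mathbf 1^{\mathsf T}\hat{\mathbf K}\mathbf 1=O_P(n)$. The first bound and $\hat{\mathbf K}\mathbf y\mathbf y^{\mathsf T}\hat{\mathbf K}\preceq(\mathbf y^{\mathsf T}\hat{\mathbf K}\mathbf y)\hat{\mathbf K}$ give
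$$(1-o_P(1))\,\mathbf H\hat{\mathbf K}\mathbf H\preceq\hat{\mathbf A}\preceq\mathbf H\hat{\mathbf K}\mathbf H .$$
The second gives $\|\hat{\mathbf K}^{1/2}(\mathbf H\mathbf z-\mathbf z)\|=|\mathbf 1^{\mathsf T}\mathbf z|\,O_P(n^{-1/2})$ for all $\mathbf z$ at once. Since $\hat{\mathbf A}\succeq\mathbf 0$,
$$(\hat{\mathbf u}^{\mathsf T}\mathbf e)^2\le\frac{\mathbf e^{\mathsf T}\hat{\mathbf A}\mathbf e}{\|\hat{\mathbf A}\|}\le\frac{1+\hat k(\mathbf d)+o_P(1)}{\|\hat{\mathbf A}\|}.$$

On alternative 1, $\|\hat{\mathbf A}\|^{1/2}\ge(1-o_P(1))(\sqrt T-O_P(1))$, so the ratio tends to zero. On alternative 2, the numerator is $1+\Delta+o_P(1)$, and (14) gives $\|\hat{\mathbf A}\|\ge1+\sqrt{2/(3\alpha)}-o_P(1)$. □

## 6 Concluding remarks

In high dimension, $n\log n$ is the correct order for data-independent Fourier features of the Gaussian kernel. For small $\varepsilon$, independent sampling is within a factor of about $3/2$ of the best unbiased design.

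These are asymptotic worst-case statements, and they leave room for gains on particular datasets. The spacing of our progression depends on the law of the design and may be very large. We have not settled the case of fixed dimension, nor the exact constant between $2/3$ and $1$.

# Supplementary Material

## A Useful lemmas

**Lemma 4 (Gaussian clouds).** *Let $p\ge\log^4n$ and $0<\tau\le\log n$. For at most $n$ independent points from $\mathcal N(\mathbf 0,(\tau/p)\mathbf I_p)$, with probability $1-o(1)$ all off-diagonal entries of $\mathbf K$ equal $(1+o(1))e^{-\tau}$, uniformly.*

*Proof.* Each $\|\mathbf x_i-\mathbf x_j\|^2/2$ has the law of $\tau\chi_p^2/p$. For $0<s<1$, we have $\Pr(|\chi^2_p/p-1|>s)\le2e^{-ps^2/8}$ [12, Chapter 2]. Take $s=5L^{-3/2}$ and a union bound. □

**Lemma 5 (Gaussian concentration, [10]).** *If $F$ is real and $\lambda$-Lipschitz and $\mathbf g$ is standard Gaussian, then $\Pr(|F(\mathbf g)-\mathbb EF(\mathbf g)|>s)\le2e^{-s^2/(2\lambda^2)}$.*

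**Lemma 6 (Matrix Bernstein, [20, Theorem 7.7.1]).** *Let $\mathbf X_a$ be independent centered symmetric matrices with $\|\mathbf X_a\|\le r$ and $\sum_a\mathbb E\mathbf X_a^2\preceq\mathbf V$. Put $v=\|\mathbf V\|$. For $s\ge\sqrt v+r/3$,*
$$\Pr\Big(\Big\|\sum_a\mathbf X_a\Big\|\ge s\Big)\le8\,\frac{\operatorname{tr}\mathbf V}{v}\exp\Big(-\frac{s^2/2}{v+rs/3}\Big).$$

## B Proofs

### B.1 Proof of Theorem 1

Let $\lambda=\|\mathbf K\|$, so that $n\le D\lambda$. The matrix $\hat{\mathbf K}$ is the average of $N$ independent copies of $\mathbf Z=[\cos(\boldsymbol\omega^{\mathsf T}(\mathbf x_i-\mathbf x_j))]_{ij}$, which has mean $\mathbf K$. The only possible nonzero eigenvalues of $\mathbf Z$ are $(n\pm|\xi|)/2$, where $\xi=\sum_je^{2\mathrm i\boldsymbol\omega^{\mathsf T}\mathbf x_j}$. Moreover $\mathbb E|\xi|^2=\sum_{ij}[\mathbf K]_{ij}^4\le n\lambda$.

Fix a small $\delta>0$ and write $\mathbf Z=\mathbf Z'+\mathbf Z''$, with $\mathbf Z'=\mathbf Z\,1_{|\xi|\le\delta n}$. The centered average of the copies of $\mathbf Z''$ has expected squared Frobenius norm at most
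$$\frac{n^2}N\Pr(|\xi|>\delta n)\le\frac{D\lambda^2}{\delta^2N}=o(\lambda^2).$$

For $\mathbf Z'$, apply Lemma 6 with $r=(1+\delta)D\lambda/(2N)$, $\mathbf V=r\mathbf K$ and $s=\varepsilon'\lambda$, where $\varepsilon'<\varepsilon$. The condition on $s$ holds for large $D$. The failure probability is at most
$$8D\exp\Big(-\frac{N\varepsilon'^2}{(1+\delta)(1+\varepsilon'/3)D}\Big).$$
This tends to zero when $\delta$ and $\varepsilon-\varepsilon'$ are small enough. □

### B.2 Proof of Lemma 2

Let the list have length $j$. Let $\mathbf U$ have its unit directions as columns, and put $j_0=\lfloor\kappa L\rfloor$.

**Kernel vectors are spread out.** Suppose there is no $(1-\eta)$-star. By Gershgorin's theorem, every principal submatrix of $\mathbf U^{\mathsf T}\mathbf U$ of order at most $j_0$ is at least $\eta\mathbf I$. The same theorem gives $\|\mathbf U\|^2\le1+\lceil j/j_0\rceil\le G\equiv2+2C_0/\kappa$.

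Let $\mathbf U\mathbf c=\mathbf 0$ with $\|\mathbf c\|=1$, so that $j>j_0$. Write $\mathbf c=\mathbf c'+\mathbf c''$, where $\mathbf c'$ keeps the $j_0$ entries of largest modulus. Then
$$\eta\|\mathbf c'\|^2\le\|\mathbf U\mathbf c'\|^2=\|\mathbf U\mathbf c''\|^2\le G\|\mathbf c''\|^2 ,$$
so $\|\mathbf c''\|^2\ge\eta/(\eta+G)$. Each of the $j_0$ largest entries therefore has $c_i^2\ge b_0/L$, where $b_0=\eta/((\eta+G)C_0)$. At most $j_0/2$ entries have $c_i^2>2/j_0$.

Thus $\mathbf c$ lies in the set $\mathcal C$ of unit vectors having at least $j_0/2$ entries with $b_0/L\le c_i^2\le2/j_0$. Put $\delta^2=b_0\kappa/(32G)$, and take a $\delta$-net of $\mathcal C$, contained in $\mathcal C$, of size at most $(3/\delta)^j=e^{O(L)}$. Some net point satisfies $\|\mathbf U\mathbf c\|^2\le G\delta^2$. It suffices to show, for each fixed $\mathbf c\in\mathcal C$, that

$$\Pr(\|\mathbf U\mathbf c\|^2\le G\delta^2)\le e^{-\kappa L\log L/32}. \tag{16}$$

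**A small-ball estimate.** Let $\mathbf u$ be the direction of a uniformly chosen frequency, and $\mathbf S=\mathbb E\mathbf u\mathbf u^{\mathsf T}$. Assumption 1 gives $\operatorname{tr}\mathbf S^2=\mathbb E\rho_{ab}^2\le2Q/L^2$. Let $\boldsymbol\Pi$ project onto the eigenspaces of $\mathbf S$ with eigenvalue at most $L^{-3/2}$. Then
$$\mathbb E\|\mathbf u-\boldsymbol\Pi\mathbf u\|^2\le L^{3/2}\operatorname{tr}\mathbf S^2\le2QL^{-1/2}.$$

Put $\varphi(\mathbf x)=\mathbb E_{\mathbf u}e^{\mathrm i\mathbf x^{\mathsf T}\boldsymbol\Pi\mathbf u}$ and $\tau^2=L\log L/b_0$. For a standard Gaussian vector $\mathbf g$, independence of the columns gives

$$\mathbb E\,e^{-\tau^2\|\boldsymbol\Pi\mathbf U\mathbf c\|^2/2}=\mathbb E_{\mathbf g}\prod_{i=1}^j\varphi(\tau c_i\mathbf g). \tag{17}$$

For at least $j_0/2$ indices, $s=\tau c_i$ satisfies $\log L\le s^2=O(\log L)$. For such $s$,
$$0\le\mathbb E\varphi(s\mathbf g)=\mathbb E\,e^{-s^2\|\boldsymbol\Pi\mathbf u\|^2/2}\le L^{-1/4}+4QL^{-1/2}.$$
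The map $\mathbf g\mapsto\varphi(s\mathbf g)$ is Lipschitz with constant $|s|\,\|\boldsymbol\Pi\mathbf S\boldsymbol\Pi\|^{1/2}\le|s|L^{-3/4}$. Apply Lemma 5 to its real and imaginary parts. This gives $|\varphi(s\mathbf g)|\le L^{-1/8}$ except with probability $e^{-L^{6/5}}$.

Since $|\varphi|\le1$, (17) is at most $L^{-j_0/16}+je^{-L^{6/5}}\le2L^{-j_0/16}$. By Markov's inequality, the probability in (16) is at most
$$2e^{\tau^2G\delta^2/2}L^{-j_0/16}=2L^{\kappa L/64-j_0/16}.$$
This proves (16) for large $n$. □

### B.3 Proof of Lemma 3

**Subspaces contain few frequencies.** Suppose a subspace of dimension $j$ contains a fraction $\nu>0$ of the frequencies. Draw $a,b$ independently and uniformly among them. Assumption 1 gives $\mathbb Ee^{L\rho_{ab}}\le Q/\nu$.

For an integer $i\ge1$, the matrix $\mathbb E(\mathbf u_a\mathbf u_a^{\mathsf T})^{\otimes i}$ has trace one and rank at most $\binom{j+i-1}i$. Its squared Frobenius norm is $\mathbb E\rho_{ab}^{2i}$, which is therefore at least $\binom{j+i-1}i^{-1}$. This is Welch's bound. Since $e^x\ge(ex/(2i))^{2i}$ for $x\ge0$,
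$$\nu\le Q\binom{j+i-1}i\Big(\frac{2i}{eL}\Big)^{2i}.$$

If $j\le C_0L$, take $i=\lfloor L/(8C_0)\rfloor$ and bound the binomial coefficient by $(2eC_0L/i)^i$. This gives $\nu\le Qe^{-i}$. If $j$ is bounded, take $i=\lfloor L/2\rfloor$. Using (5), we obtain

$$\nu\le eQ\,n^{-5\eta}\ \text{ if }j\le C_0L,\qquad\nu\le n^{-1+o(1)}\ \text{ if }j=O(1). \tag{18}$$

**Minimal dependent sets.** Suppose the list has distinct entries and is affinely dependent. Let $J$ be a minimal affinely dependent set of positions. Then $|J|\ge3$, and each frequency in $J$ lies in the linear span of the others. By Lemma 2 and a union bound over at most $2^{C_0L}$ sublists, $J$ contains a $(1-\eta)$-star except with probability $n^{-2}$.

Suppose first that $|J|>1+1/\eta$. Delete a position of $J$ outside the star if there is one, and otherwise delete the leaf with the smallest value of $\rho$. A $(1-2\eta)$-star remains, and the deleted frequency lies in the span of the other entries. Take a union bound over the deleted position and condition on the other entries. By (6) and (18), the probability is
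$$O\big(L^2\,n^{-1+3\eta}\,n^{-5\eta}\big).$$

Suppose next that $|J|\le1+1/\eta$. Then some pair in the star has $\rho\ge\eta(1-\eta)\ge\eta/2$. For a given pair this has probability at most $Qn^{-\eta/2}$. A third frequency of $J$ lies in the span of the rest of $J$, which has bounded dimension. By (18), this has conditional probability at most $n^{-1+o(1)}$. There are $L^{O(1)}$ choices of positions, so the probability is at most $n^{-1-\eta/2+o(1)}$.

The three bounds sum to at most $n^{-1-\eta/4}$ for large $n$. □
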